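\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}

\def\NN{\mathbb{N}}
\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}
\def\A{\mathcal{A}}
\def\aaa{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\cc{\mathbf{c}}
\def\ee{\mathbf{e}}
\def\ff{\mathbf{f}}
\def\gb{\mathbf{g}}
\def\hh{\mathbf{h}}
\def\sss{\mathbf{s}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\ww{\mathbf{w}}
\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}
\def\zz{\mathbf{z}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\pyr}{pyr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\scr}{SCR}
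\DeclareMathOperator{\Frac}{FRAC}
\DeclareMathOperator{\stab}{STAB}

\title{Small Chv\'atal Rank in the Unit Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bogart, Raymond and Thomas showed that the small Chv\'atal rank (SCR)
of a polytope in $[0,1]^n$ can be $n/2-o(n)$, and asked whether it is
always $O(n)$. We raise their lower bound to $\Omega(n^2)$, which is
the true order of growth. The proof shows that the SCR of the pyramid
over a polytope is the Chv\'atal rank of its base. In contrast, SCR is
$O(n)$ for every system that contains the inequalities
$0\le x_i\le 1$. For the fractional stable set polytope of a graph on
$n$ vertices, we prove that the largest possible SCR is
$(1/2+o(1))n$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

To describe the integer hull
$$Q^I:=\conv(Q\cap\ZZ^n)\quad\text{of a polyhedron}\quad
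Q=\{\xx\in\RR^n : A\xx\le\bb\},$$
one has to find both the normals and the right-hand sides of its
inequalities. The Chv\'atal--Gomory procedure finds the two together,
and the number of rounds it takes is the \emph{Chv\'atal rank} of $Q$.
Bogart, Raymond and Thomas \cite{BRT} separated the two tasks. Their
\emph{iterated basis normalization} (IBN) repeatedly enlarges the set
of rows of $A$ by Hilbert bases. The \emph{small Chv\'atal rank} (SCR)
of $A\xx\le\bb$ counts the rounds until enough normals for $Q^I$ are
present. It never exceeds the Chv\'atal rank, and it is often far
smaller.

This paper concerns polytopes in the unit cube $C_n=[0,1]^n$. Their
Chv\'atal rank is $O(n^2\log n)$ by a theorem of Eisenbrand and Schulz
\cite{ES}, which Del Pia \cite{DP} recently improved to $O(n^2)$.
Rothvo{\ss} and Sanit\`a \cite{RS} had shown that it can be
$\Omega(n^2)$. For SCR, the lower bound in \cite[Theorem 5.5]{BRT} is
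$n/2-o(n)$. For the fractional stable set polytope $\Frac(G)$ of a
graph on $n$ vertices, the proof of \cite[Theorem 5.10]{BRT} gives a
lower bound of order $n^{1/2-\epsilon}$. We know of no later
improvement of either bound. Problem 5.11 of \cite{BRT} asks whether
$\scr(\Frac(G))\le n$, and whether SCR is $O(n)$ for all polytopes in
$C_n$.

Section~\ref{sec:definitions} recalls the definitions. In
Section~\ref{sec:pyramids} we prove that, on the pyramid over a
polytope, IBN is exactly as fast as the Chv\'atal--Gomory procedure on
the base. This leads to our main result, Theorem~\ref{thm:quadratic}:
the largest SCR of a polytope in $C_n$ is $\Theta(n^2)$, even for
irredundant systems with $0/\pm1$ matrices. So the second question has
a negative answer.

SCR depends on the system and not only on the polytope, and the
remaining sections show that the linear bound does hold for the usual
formulations. Section~\ref{sec:growth} proves that once a supply of
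sparse $0/1$ vectors is present, IBN produces every non-negative facet
normal of every $0/1$ polytope in $n/2+o(n)$ further rounds. In
Section~\ref{sec:bounds} we deduce that SCR is $O(n)$ whenever the
system contains the inequalities $0\le x_i\le1$. One more redundant
inequality brings the bound down to $n/2+o(n)$, which is sharp.

Section~\ref{sec:stable} shows that the maximum of $\scr(\Frac(G))$
over graphs on $n$ vertices is $(1/2+o(1))n$. This answers the first
question affirmatively for all sufficiently large $n$.

The difference between the quadratic and the linear behavior comes
from rounding. IBN rounds a coordinate by adding a fraction of a unit
vector. In a pyramid, only the last coordinate can be rounded in the
direction that strengthens an inequality, and that coordinate plays
the role of a right-hand side. When all coordinates can be rounded,
IBN soon produces many vectors that are irrelevant to $Q^I$, and these
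provide short routes to the relevant ones.

\section{Main definitions}\label{sec:definitions}

We consider systems $A\xx\le\bb$ in $n$ variables with integer data,
where $A$ has rank $n$ and primitive rows. Let $\A$ be the set of rows
and $Q$ the solution set. The \emph{Chv\'atal closure} $Q^{(1)}$
consists of the points that satisfy
$\aaa\cdot\xx\le\lfloor\beta\rfloor$ whenever $\aaa\in\ZZ^n$ and
$\aaa\cdot\xx\le\beta$ is valid for $Q$. This operation preserves
inclusions. Put $Q^{(0)}:=Q$ and $Q^{(k+1)}:=(Q^{(k)})^{(1)}$. The
Chv\'atal rank is the least $k$ with $Q^{(k)}=Q^I$, and it is finite
\cite[Chapter 23]{Sch}.

The \emph{minimal Hilbert basis} of a pointed rational cone consists
of its non-zero integer points that are not sums of two such points.

\begin{definition}[\cite{BRT}]
Put $\A^{(0)}:=\A$. Let $\A^{(k+1)}$ be the union of the minimal
Hilbert bases of all cones spanned by $n$ linearly independent vectors
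of $\A^{(k)}$. The \emph{SCR} of $A\xx\le\bb$ is the least $k$ for
which $Q^I$ is the solution set of a system
$\aaa\cdot\xx\le b'_\aaa$ $(\aaa\in\A^{(k)})$ with integers $b'_\aaa$.
\end{definition}

The sets $\A^{(k)}$ increase with $k$ and consist of primitive
vectors. When $Q^I\ne\emptyset$, put
$m_\aaa:=\max\{\aaa\cdot\xx:\xx\in Q^I\}$. The $k$-th \emph{small
Chv\'atal closure} is
$$S^{(k)}:=\{\xx : \aaa\cdot\xx\le m_\aaa\text{ for all }
\aaa\in\A^{(k)}\}.$$
The following facts come from \cite{BRT}; see Proposition 2.6 and its
proof, Lemma 2.12 and Observation 5.6 there.

\begin{proposition}\label{prop:basic}
Suppose $Q^I\neq\emptyset$.
\begin{enumerate}
\item $Q^{(k)}$ is defined by inequalities with normals in $\A^{(k)}$.
  Hence $S^{(k)}\subseteq Q^{(k)}$, and SCR is at most the Chv\'atal
  rank.
\item The SCR is the least $k$ with $S^{(k)}=Q^I$.
\item Each vector of $\A^{(k+1)}\setminus\A^{(k)}$ is a combination of
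  $n$ distinct vectors of $\A^{(k)}$ with multipliers in $[0,1)$.
  Hence $\|\vv\|_\infty\le n^k\max_{\aaa\in\A}\|\aaa\|_\infty$ for
  $\vv\in\A^{(k)}$.
\end{enumerate}
\end{proposition}

If the rows of $A$ positively span $\RR^n$ and $Q^I=\emptyset$, then
the SCR is zero, because $A\xx\le-\one$ has no solution. We may
therefore ignore polytopes without integer points.

\begin{observation}\label{obs:faces}
A linearly independent subset of $\A^{(k)}$ extends to a basis of
$\RR^n$ inside $\A^{(k)}$, and it spans a face of the cone of that
basis. So the minimal Hilbert basis of its cone lies in $\A^{(k+1)}$.
In particular, if $\mathcal B\subseteq\A$ spans a coordinate subspace
and IBN is run on $\mathcal B$ in that subspace, then
$\mathcal B^{(k)}\subseteq\A^{(k)}$.
\end{observation}

For $T\subseteq[n]$ write $\ee(T):=\sum_{i\in T}\ee_i$ and
$\xx(T):=\sum_{i\in T}x_i$. The vector $\xx|_T$ agrees with $\xx$ on
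$T$ and is zero elsewhere. A \emph{rounding} of $\xx$ replaces each
entry by its floor or its ceiling. Logarithms are to base two.

\section{Systems with quadratic small Chv\'atal rank}
\label{sec:pyramids}

\begin{theorem}\label{thm:quadratic}
The largest SCR of a system defining a polytope in $C_n$ is
$\Theta(n^2)$. The lower bound is attained by irredundant systems that
define full-dimensional polytopes and have all coefficients in
$\{0,\pm1\}$.
\end{theorem}

The proof uses homogenization, a standard device in the theory of
cutting planes (see for instance \cite{LS}). Let
$Q=\{\xx\in\RR^d:A\xx\le\bb\}$ be a full-dimensional rational polytope
containing an integer point. Scale the inequalities so that the rows
of $(A\mid\bb)$ are primitive integer vectors, and consider the system
\begin{equation}\label{eq:hom}
A\xx-t\bb\le\zero,\qquad t\le1
\end{equation}
in $d+1$ variables. If $(\xx,t)$ is a solution with $t\le0$, then
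$A(\xx-t\zz)\le\zero$ for every $\zz\in Q$. As $Q$ is bounded,
$\xx=t\zz$ for every $\zz\in Q$, and so $(\xx,t)=\zero$. Thus
\eqref{eq:hom} defines the pyramid
$$\pyr(Q):=\{(t\zz,t):\zz\in Q,\ 0\le t\le1\},$$
whose integer hull is $\pyr(Q^I)$.

\begin{theorem}\label{thm:pyramid}
For every $k\ge0$, the $k$-th small Chv\'atal closure of
\eqref{eq:hom} and the $k$-th Chv\'atal closure of $\pyr(Q)$ are both
equal to $\pyr(Q^{(k)})$. In particular, the SCR of \eqref{eq:hom}
equals the Chv\'atal rank of $Q$.
\end{theorem}

\begin{proof}
Let $\A^{(k)}$ and $S^{(k)}$ refer to the system \eqref{eq:hom}, and
put $P:=\pyr(Q)$. We claim that for every vector
$(\aaa,-\beta)\in\A^{(k)}$ other than $\ee_{d+1}$, the inequality
$\aaa\cdot\xx\le\beta$ is valid for $Q^{(k)}$.

This is clear for $k=0$. Assume it for $k$, and let
$(\aaa,-\beta)\in\A^{(k+1)}\setminus\A^{(k)}$. By
Proposition~\ref{prop:basic}(3),
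$$(\aaa,-\beta)=\sum_i\lambda_i(\aaa_i,-\beta_i)+\mu\,\ee_{d+1},
\qquad\lambda_i\ge0,\quad0\le\mu<1,$$
where each $\aaa_i\cdot\xx\le\beta_i$ is valid for $Q^{(k)}$. Hence
$\aaa\cdot\xx\le\sum_i\lambda_i\beta_i=\beta+\mu$ is valid for
$Q^{(k)}$. Since $\aaa$ and $\beta$ are integral,
$\aaa\cdot\xx\le\beta$ is valid for $Q^{(k+1)}$. This proves the
claim.

So every $\vv\in\A^{(k)}\setminus\{\ee_{d+1}\}$ is non-positive on
$\pyr(Q^{(k)})$, while $m_\vv\ge0$ because $\zero\in P^I$. Also
$m_{\ee_{d+1}}=1$, because $Q$ contains an integer point. Therefore
$$\pyr(Q^{(k)})\subseteq S^{(k)}\subseteq P^{(k)}.$$

It remains to show that $P^{(k)}\subseteq\pyr(Q^{(k)})$, which we do by
induction. Let $\aaa\cdot\xx\le\beta$ be valid for $Q^{(k)}$, with
$\aaa\in\ZZ^d$ and $\beta\in\RR$. On $P^{(k)}\subseteq\pyr(Q^{(k)})$
we have
$\aaa\cdot\xx-\lfloor\beta\rfloor t\le\beta-\lfloor\beta\rfloor<1$.
Hence $\aaa\cdot\xx\le\lfloor\beta\rfloor t$ on $P^{(k+1)}$. It follows
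that $\zz\in Q^{(k+1)}$ for every point $(t\zz,t)\in P^{(k+1)}$ with
$t>0$.
\end{proof}

\begin{example}
The triangle with vertices $(0,0)$, $(0,1)$ and $(j,1/2)$ has
Chv\'atal rank at least $j$ \cite[\S23.3]{Sch}. So the tetrahedron
$$-x_1\le0,\quad x_1+2jx_2-2jt\le0,\quad x_1-2jx_2\le0,\quad t\le1$$
has SCR at least $j$. This gives a short proof that SCR can be
exponential in the input size in dimension three, a fact first shown
in \cite[Theorem 5.1]{BRT}.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Every rational polytope in $C_n$ has Chv\'atal rank $O(n^2)$
\cite[Theorem 1]{DP}. The upper bound thus follows from
Proposition~\ref{prop:basic}(1).

For the lower bound, let $n\ge8$ and $d:=\lfloor n/2\rfloor$.
Rothvo{\ss} and Sanit\`a \cite{RS} proved that there is a
$\cc\in\NN^d$ such that the polytope
$$K:=\conv\bigl(X\cup\{\tfrac34\one\}\bigr),\quad\text{where}\quad
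X:=\{\xx\in\{0,1\}^d:\cc\cdot\xx\le\tfrac12\|\cc\|_1\},$$
has Chv\'atal rank $\Omega(d^2)$. To obtain small coefficients we
place $K$ inside a variant of the relaxation used in
\cite[Theorem 5.5]{BRT}. Let $Q$ be the set of
$(\xx,\yy)\in[0,1]^d\times[0,1]^{n-1-d}$ such that
\begin{equation}\label{eq:crop}
\xx(U)-\xx([d]\setminus U)\le y_1+\dots+y_{|U|-1}
\quad\text{for all $U\subseteq[d]$ with }\ee(U)\notin X.
\end{equation}
These inequalities make sense because $\zero\in X$ and $n-1-d\ge d-1$.
They are strict at $(\frac12\one,\one)$, so $Q$ is full-dimensional.

For $\yy=\one$, the inequality indexed by $U$ is violated by $\ee(U)$
and by no other $0/1$ vector. It is satisfied by $\frac34\one$, since
$\frac34(2|U|-d)\le|U|-1$ when $d\ge4$. Hence
$K\times\{\one\}\subseteq Q$, and the face $\yy=\one$ of $Q^I$ is
$K^I\times\{\one\}$. Since
$$K^{(k)}\times\{\one\}=(K\times\{\one\})^{(k)}\subseteq Q^{(k)},$$
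the Chv\'atal rank of $Q$ is at least that of $K$.

Delete the redundant inequalities from the description of $Q$ and form
\eqref{eq:hom}. The result is the facet description of
$\pyr(Q)\subseteq C_n$, and its coefficients lie in $\{0,\pm1\}$. By
Theorem~\ref{thm:pyramid} its SCR is $\Omega(n^2)$.
\end{proof}

\section{Producing large normals quickly}\label{sec:growth}

We now turn to upper bounds. \emph{Throughout this section $\A$
contains $-\ee_1,\dots,-\ee_n$.} A list of integer vectors is a
\emph{primitive system} if it is part of a basis of the lattice
$\ZZ^n$. Equivalently, it is linearly independent modulo every prime.
Almost every vector we need will be produced by the following lemma.

\begin{lemma}\label{lem:half}
Let $\hh_1,\dots,\hh_r\in\A^{(k)}$ have sum $\sss$.
\begin{enumerate}
\item If $\sss/2$ is integral and $\sss/2,\hh_1,\dots,\hh_{r-1}$ is a
  primitive system, then $\sss/2\in\A^{(k+1)}$.
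\item Let $J$ be a set of $r$ coordinates. Suppose that the matrix
  with rows $\hh_1,\dots,\hh_r$ has determinant $\pm2$ on the columns
  $J$, and that $\sss$ is even on $J$. Then
  $\lfloor\sss/2\rfloor\in\A^{(k+1)}$. If $\A$ also contains
  $\ee_1,\dots,\ee_n$, then every rounding of $\sss/2$ lies in
  $\A^{(k+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that some linearly independent vectors of $\A^{(k)}$ generate
a subgroup of index two in the lattice of integer points of their
span. Then their half-open parallelepiped contains exactly one
non-zero integer point $\vv$. If $\vv$ were a sum of two non-zero
integer points of their cone, both would lie in the parallelepiped,
which is impossible. So $\vv\in\A^{(k+1)}$ by
Observation~\ref{obs:faces}.

For (1), apply this to $\hh_1,\dots,\hh_r$. For (2), adjoin for each
$j\notin J$ the vector $\ee_j$ if coordinate $j$ is to be rounded up,
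and $-\ee_j$ otherwise. The resulting basis has determinant $\pm2$,
and the desired vector is a non-zero combination of it with
multipliers in $\{0,\frac12\}$.
\end{proof}

The case $r=1$ of part (2) says that if $\hh\in\A^{(k)}$ has an entry
equal to $2$, then $\lfloor\hh/2\rfloor\in\A^{(k+1)}$. We call this
\emph{halving} $\hh$.

\begin{definition}
A set $R\subseteq[n]$ is \emph{$k$-full} if $|R|\ge42$ and
$\ee(T)\in\A^{(k)}$ for all $T\subseteq R$ with five or six elements.
A vector is \emph{cubical} if it is primitive and spans the kernel of
a matrix with entries in $\{0,\pm1\}$.
\end{definition}

The primitive facet normals of a full-dimensional $0/1$ polytope are
cubical: take as rows the differences of the vertices of the facet.

\begin{proposition}\label{prop:growth}
There is a non-decreasing integer function
$$\rho(n)=\frac n2+O\Bigl(\frac{n\log\log n}{\log n}\Bigr)$$
with the following property. If $[n]$ is $k$-full, then every
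non-negative cubical vector lies in $\A^{(k+\rho(n))}$.
\end{proposition}

The proof needs two lemmas. The first gains a factor of two in each
round and applies to all primitive non-negative vectors. The second
gains a factor close to $n$, but needs many large entries.

\begin{lemma}\label{lem:slow}
Let $R$ be $k$-full. If $\vv\in\NN^n$ is primitive, is supported in
$R$, and has $\|\vv\|_1\le2^\ell$ with $\ell\in\NN$, then
$\vv\in\A^{(k+\ell+4)}$.
\end{lemma}

\begin{proof}
Fix $W\subseteq R$ with $|W|=20$. We first show that
\begin{equation}\label{eq:marked}
\xx+\ee(T)\in\A^{(k+\ell)}
\end{equation}
for every five-element set $T\subseteq W$ and every $\xx\in\NN^n$
supported in $R\setminus W$ with $\|\xx\|_1\le2^\ell$. For $\ell=0$
this holds because $R$ is $k$-full. For $\ell>0$, write $\xx=\yy+\zz$
with $\yy,\zz\in\NN^n$ of $1$-norm at most $2^{\ell-1}$. Let
$T=\{p_1,\dots,p_5\}$, with indices modulo five. Split $W\setminus T$
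into five triples, and let $T_i$ consist of $p_i$, $p_{i+1}$ and the
$i$-th triple. By induction, the vectors
$$\yy+\ee(T_1),\quad\yy+\ee(T_2),\quad\zz+\ee(T_3),\quad
\zz+\ee(T_4),\quad\ee(T_5)$$
lie in $\A^{(k+\ell-1)}$. On the columns $T$ they form the incidence
matrix of a $5$-circuit, which has determinant $\pm2$. Their sum is
$2\xx+2\ee(T)+\ee(W\setminus T)$, so Lemma~\ref{lem:half}(2) gives
\eqref{eq:marked}.

Next suppose that $\vv$ has at least $20$ zero entries in $R$, and
choose $W$ among them. By \eqref{eq:marked},
$2\vv+\ee(T)\in\A^{(k+\ell+1)}$. Lemma~\ref{lem:half}(1), applied to
the vectors $-\ee_p$ $(p\in T)$ followed by $2\vv+\ee(T)$, gives
$\vv\in\A^{(k+\ell+2)}$.

Finally suppose that $\vv$ has fewer than $20$ zero entries in $R$.
Let $v_i$ be its smallest positive entry, and let $j,j'$ be two other
coordinates in its support. Choose $W\subseteq R\setminus\{i,j,j'\}$
of size $20$ and put
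$$\uu_t:=t\,\ee_j+\ee_{j'}+2\vv|_W\qquad(t=0,\dots,v_i-1).$$
Both $\uu_t$ and $2\vv-\uu_t$ are non-negative, have $1$-norm at most
$2^{\ell+1}$, and have at least $20$ zero entries in $R$.

Suppose that $\vv$ and $\uu_t$ are dependent modulo a prime $p$. As
$\vv$ is primitive, $\uu_t\equiv\lambda\vv$ for some $\lambda$.
Coordinate $j'$ gives $\lambda v_{j'}\equiv1$. Coordinate $i$ then
gives $p\mid v_i$, and coordinate $j$ gives
$t\equiv v_jv_{j'}^{-1}\pmod p$. So only the prime factors of $v_i$
matter, and each excludes at most one residue class of $t$. By the
Chinese remainder theorem, $\vv,\uu_t$ is a primitive system for some
$t<v_i$. For this $t$ the vectors $\uu_t$ and $2\vv-\uu_t$ are
primitive, so they lie in $\A^{(k+\ell+3)}$ by the previous case.
Lemma~\ref{lem:half}(1) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:split}
Let $n$ be sufficiently large and let $r\ge\sqrt n$ be an integer.
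Suppose that $\vv\in\NN^n$ is primitive, that $\|\vv\|_\infty\le n^n$,
and that at least $3r$ entries of $\vv$ are at least $r$. Then there
are primitive vectors $\hh_1,\dots,\hh_r\in\NN^n$ with sum $2\vv$ such
that $\vv,\hh_1,\dots,\hh_{r-1}$ is a primitive system and
$\|\hh_i-2\vv/r\|_\infty\le2r$ for all $i$.
\end{lemma}

\begin{proof}
Among the coordinates with $v_j\ge r$, choose disjoint sets $J_1$ and
$J_2$ of sizes $r$ and $2r$. Put $\uu:=\lfloor2\vv/r\rfloor$. We
choose $\hh_1,\dots,\hh_{r-1}$ in turn among the non-negative vectors
$\uu-\ee(T_1)-\ee(T_2)$ with $T_1\subseteq J_1$ and $T_2\subseteq J_2$.

Suppose that $i<r$ and that $\vv,\hh_1,\dots,\hh_{i-1}$ is a primitive
system. Let $M$ be the matrix with these $i$ rows. Let $M'$ be $M$
without the columns $J_2$, and let $\kappa\le i$ be the rank of $M'$.
The vectors $\uu-\ee(T_1)$ affinely span a space of dimension
$r>\kappa$, also after the columns $J_2$ are deleted. So we can fix
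$T_1$ such that appending this vector to $M'$ creates a non-zero minor
$D$ of order $\kappa+1$. Since $|D|\le r!\,n^{nr}$, at most $n^3$
primes divide $D$.

Now let $T_2$ vary, which gives $2^{2r}$ candidates for $\hh_i$ and
does not affect $D$. If a candidate lies in the row space of $M$
modulo a prime $p$, then $p\mid D$. For a given $p$, a vector in this
row space is determined by $i$ suitable coordinates. The candidates
are distinct modulo $p$ and take at most two values in each
coordinate, so at most $2^i$ of them lie in the row space. (This count
goes back to Odlyzko \cite{Odl}.) As $n^32^r<2^{2r}$ for large $n$,
some candidate extends the primitive system.

Finally put $\hh_r:=2\vv-\hh_1-\dots-\hh_{r-1}$. It is primitive
because it has a coefficient $-1$ with respect to a primitive system.
For $i<r$ the entries of $2\vv/r-\hh_i$ lie in $[0,2]$. Hence those of
$\hh_r-2\vv/r$ lie in $[0,2r]$.
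\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Let $\cc\ge\zero$ be primitive and span the kernel of a $0/\pm1$
matrix $M$. By Cramer's rule and Hadamard's inequality,
$\|\cc\|_\infty\le n^{n/2}$. Lemma~\ref{lem:slow} covers bounded $n$,
so assume that $n$ is large. Put $r:=\lceil n/\log^2n\rceil$ and
$q:=r/2$. Let $J$ index the $3r$ largest entries of $\cc$, and let
$\gamma$ be the largest entry outside $J$. We claim that
\begin{equation}\label{eq:balanced}
\|\cc\|_\infty\le n\,(3r)!\,\max(\gamma,1).
\end{equation}
If $\gamma=0$, this is Cramer's rule for the columns $J$ of $M$. If
$\gamma>0$, these columns are linearly independent, since no non-zero
vector of the kernel is supported in $J$. The entries of $\cc$ in $J$
then solve a non-singular $0/\pm1$ system of order $3r$ whose
right-hand sides are at most $n\gamma$ in absolute value. Cramer's
rule again gives \eqref{eq:balanced}.

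Let $d\ge0$ be the least integer with $\gamma<5rq^d$. Build a tree of
depth $d$ with root $\cc$, in which the children of a vector are given
by Lemma~\ref{lem:split}. Since $4r/q+2r\le4r$, induction shows that a
vector $\vv$ at depth $i$ satisfies
$$\|\vv-\cc/q^i\|_\infty\le4r.$$
For $i<d$, the entries of $\vv$ in $J$ are therefore at least
$\gamma/q^i-4r\ge r$, and $\|\vv\|_\infty\le n^n$. So the lemma does
apply at every step.

By \eqref{eq:balanced}, the entries of a leaf are at most
$5rn(3r)!+4r$. By Lemma~\ref{lem:slow}, all leaves appear by round
$k+O(r\log n)=k+O(n/\log n)$. By Lemma~\ref{lem:half}(1), the root
appears at most $d$ rounds later, and
\[
d\le1+\frac{n\log n}{2\log q}
=\frac n2+O\Bigl(\frac{n\log\log n}{\log n}\Bigr).\qedhere
\]
\end{proof}

\section{Systems with linear small Chv\'atal rank}\label{sec:bounds}

\begin{theorem}\label{thm:bounds}
Every system that contains the inequalities $0\le x_i\le1$
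$(i\in[n])$ has SCR $O(n)$. If it also contains the redundant
inequality $2x_1+x_2+\dots+x_n\le n+1$, then its SCR is at most
$\rho(n)+O(1)$. In both classes there are systems with SCR at least
$n/2-o(n)$.
\end{theorem}

In particular, adding the bounds to the systems of
Theorem~\ref{thm:quadratic} lowers their SCR from quadratic to at most
linear, although it does not change the polytopes.

In this section the system contains the bounds and $Q^I\ne\emptyset$.
Changing the signs of coordinates commutes with IBN and preserves the
property that $\A$ contains all $\pm\ee_j$. So the results of
Section~\ref{sec:growth} hold in every orthant. Accordingly, call a
vector $\sigma\in\{0,\pm1\}^n$ \emph{$k$-full} if its support has at
least $42$ elements and $\sigma|_T\in\A^{(k)}$ for all subsets $T$ of
the support with five or six elements. For $\aaa\ne\zero$ put
$$Z(\aaa):=\{j : 0<|a_j|<\|\aaa\|_\infty\}.$$

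The proof distinguishes two cases. If IBN soon produces a vector with
large $Z(\aaa)$, then Proposition~\ref{prop:growth} becomes available.
If it does not, then the Chv\'atal rank itself is linear.

\begin{lemma}\label{lem:seed}
Let $\aaa\in\A^{(k)}$. Every rounding of $\aaa/\|\aaa\|_\infty$, and in
particular $\sign(\aaa)$, lies in $\A^{(k+1)}$. If $|Z(\aaa)|\ge42$,
then $\sign(\aaa)$ is $(k+3)$-full.
\end{lemma}

\begin{proof}
We may assume $\aaa\ge\zero$. Let $a_j$ be a largest entry. A rounding
of $\aaa/a_j$ has the form $\aaa/a_j+\sum_{i\ne j}\mu_i(\pm\ee_i)$
with $0\le\mu_i<1$. Write it as a sum of two integer points of the
cone spanned by $\aaa$ and these unit vectors. Its $j$-th entry is $1$,
so one summand has multiplier zero on $\aaa$. The other multipliers of
that summand are integers in $[0,1)$, so the summand is zero. This
proves the first statement.

For the second, let $Z:=Z(\aaa)$ and $\ww:=\lfloor\aaa/a_j\rfloor$. Let
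$T$ consist of five or six coordinates in the support of $\aaa$, and
choose distinct $p_1,p_2,p_3\in Z\setminus T$. The three vectors
$$\ww+\ee(T\cap Z)+\ee_{p_i}+\ee_{p_{i+1}}\qquad(i\bmod 3)$$
are roundings of $\aaa/a_j$. Apply Lemma~\ref{lem:half}(2) to them with
the columns $p_1,p_2,p_3$. Half their sum is $3/2$ on $T$ and at most
$3/2$ elsewhere. Rounding up on $T$ and down elsewhere gives a vector
of $\A^{(k+2)}$ that is $2$ on $T$ and $0$ or $1$ elsewhere. Halving it
gives $\ee(T)\in\A^{(k+3)}$.
\end{proof}

Call $\A$ \emph{connected} if the supports of its vectors form a
connected hypergraph on $[n]$.

\begin{lemma}\label{lem:spread}
Let $\A$ be connected. Let $\sigma$ be $k$-full with support $R$, where
$|R|\le48$, and let $u\notin R$. Then $\sigma+\varepsilon\ee_u$ is
$(k+16)$-full for some $\varepsilon\in\{\pm1\}$. If the support of a
row $\aaa\in\A$ meets $R$ and contains $u$, then one can take
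$\varepsilon=\sign(a_u)$.
\end{lemma}

\begin{proof}
We may assume $\sigma=\ee(R)$. Take a shortest sequence of rows such
that the support of the first meets $R$, consecutive supports
intersect, and the last support contains $u$. In the situation of the
last sentence of the lemma, take the single row $\aaa$. Let
$\gb_1,\dots,\gb_\ell\in\A^{(1)}$ be the sign vectors of these rows. By
minimality, only the support of $\gb_1$ meets $R$, only that of
$\gb_\ell$ contains $u$, and non-consecutive supports are disjoint. For
$i<\ell$, pick $p_i$ in the supports of both $\gb_i$ and $\gb_{i+1}$.

Since $|R|\ge3$, there are distinct $p,q\in R$ at which $\gb_1$ has
entries $\alpha\ne0$ and $\alpha'\in\{0,\alpha\}$ respectively. Put
$$\hh:=2\ee(R)+2\ee_p-\gb_1|_R.$$
The pair $(h_p,h_q)$ is one of $(3,2)$, $(3,1)$, $(5,2)$, $(5,3)$, so
$\hh$ is primitive. It is non-negative and $\|\hh\|_1\le146$. Hence
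$\hh\in\A^{(k+12)}$ by Lemma~\ref{lem:slow}.

Consider the rows $\gb_1,\hh,\gb_2,\dots,\gb_\ell$ on the columns
$p,q,p_1,\dots,p_{\ell-1}$. The rows $\gb_2,\dots,\gb_\ell$ vanish at
$p$ and $q$, and on the other columns they form a triangular matrix
with diagonal entries $\pm1$. Up to sign, the determinant is therefore
$$\alpha(2-\alpha')-\alpha'(4-\alpha)=2\alpha-4\alpha'=\pm2.$$
The sum of the rows is $4$ at $p$, is $2$ on $R\setminus\{p\}$, is even
at each $p_i$, is $\pm1$ at $u$, and lies in $[-2,2]$ outside $R$.
Divide it by two and round away from zero. By
Lemma~\ref{lem:half}(2), the resulting vector $\zz$ lies in
$\A^{(k+13)}$. The set $Z(\zz)$ contains $u$ and $R\setminus\{p\}$, so
$\sign(\zz)$ is $(k+16)$-full by Lemma~\ref{lem:seed}. Its restriction
to $R\cup\{u\}$ is the required vector.
\end{proof}

For an integer point $\zz$ of $Q$, let
$$N_\zz:=\{\cc\in\RR^n:\cc\cdot(\zz'-\zz)\le0
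\text{ for all }\zz'\in Q\cap\ZZ^n\}.$$
These cones cover $\RR^n$ and are defined by $0/\pm1$ inequalities. On
$N_\zz$ we have $m_\cc=\cc\cdot\zz$. So if $\aaa$ is a non-negative
combination of vectors $\cc_i\in N_\zz$, then $\aaa\cdot\xx\le m_\aaa$
follows from the inequalities $\cc_i\cdot\xx\le m_{\cc_i}$.

\begin{lemma}\label{lem:noseed}
Let $L:=(48!+1)n$. If $|Z(\aaa)|<48$ for all $\aaa\in\A^{(L+1)}$, then
$Q$ has Chv\'atal rank at most $L$.
\end{lemma}

\begin{proof}
We use the following theorem of Eisenbrand and Schulz \cite{ES}: for a
polytope $Q\subseteq C_n$ with $Q^I\neq\emptyset$ and for
$\cc\in\ZZ^n$, the inequality $\cc\cdot\xx\le m_\cc$ is valid for
$Q^{(n+\|\cc\|_1)}$.

Let $\aaa\in\A^{(L+1)}$, say $\aaa\in N_\zz$, and put $Z:=Z(\aaa)$. The
point $\aaa/\|\aaa\|_\infty$ lies in the polytope
$$\{\cc\in N_\zz\cap[-1,1]^n : c_j=\sign(a_j)\text{ for }j\notin Z\}.$$
In the variables indexed by $Z$, this polytope is defined by $0/\pm1$
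inequalities with integer right-hand sides. So each vertex becomes
integral when multiplied by a suitable positive integer that is at
most $48!$. Thus $\aaa$ is a non-negative combination of integer
vectors in $N_\zz$ of $1$-norm at most $48!\,n$. It follows that
$\aaa\cdot\xx\le m_\aaa$ is valid for $Q^{(L)}$.

We conclude that $Q^{(L)}\subseteq S^{(L+1)}\subseteq Q^{(L+1)}$. The
Chv\'atal closures are therefore constant from round $L$ on, and so
$Q^{(L)}=Q^I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
If $\A$ is not connected, then $Q$ and $Q^I$ are products over the
components. By Observation~\ref{obs:faces} we can treat each component
separately. So assume that $\A$ is connected. We prove:
\begin{equation}\label{eq:goal}
\text{if $\aaa\in\A^{(k)}$ and $|Z(\aaa)|\ge48$, then SCR is at most
$k+195+\rho(n)$.}
\end{equation}
Together with Lemma~\ref{lem:noseed}, this gives the bound $O(n)$. The
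row $(2,1,\dots,1)$ makes $\A$ connected and allows $k=0$ when
$n\ge49$, which gives the second bound.

Call a vector \emph{long} if it has at least two non-zero entries. Call
a sign $\varepsilon\in\{\pm1\}$ \emph{active} at $u$ if some long row
of $A$ has sign $\varepsilon$ at $u$. By connectivity, every coordinate
has an active sign. If $\varepsilon$ is not active at $u$, then
$\varepsilon\ee_u$ is the only vector with that sign at $u$ in any
round. This follows by induction, because the multiplier of
$\varepsilon\ee_u$ in a new vector is less than one (compare
\cite[Lemma 2.4]{BRT}). Hence every long vector produced by IBN lies in
the closed orthant $O_\tau$ of some $\tau\in\{\pm1\}^n$ all of whose
signs are active.

We claim that every such $\tau$ is $(k+195)$-full. Let
$T\subseteq[n]$ have five or six elements. By Lemma~\ref{lem:seed},
there is a $(k+3)$-full vector whose support has $42$ elements and is
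disjoint from $T$. We extend it to the coordinates $u\in T$ one at a
time. Choose a long row with sign $\tau_u$ at $u$, and another
coordinate $p$ in its support. If $p$ is not in the current support,
add it with some sign by Lemma~\ref{lem:spread}. Then add $u$ with
sign $\tau_u$ by the same lemma, and remove $p$ again if it was added.
The lemma is used at most $12$ times, always on a support of size at
most $48$. So $\tau|_T\in\A^{(k+3+12\cdot16)}$, as claimed.

By Proposition~\ref{prop:growth}, all cubical vectors in $O_\tau$ lie
in $\A^{(k')}$, where $k':=k+195+\rho(n)$. Let $\vv$ be a long vector
produced in any round. It lies in one of the pointed cones
$O_\tau\cap N_\zz$. This cone is defined by $0/\pm1$ inequalities, so
its extreme rays are spanned by cubical vectors. Therefore
$\vv\cdot\xx\le m_\vv$ is valid for $S^{(k')}$. The remaining vectors
produced by IBN are the $\pm\ee_j$, which lie in $\A$. So $S^{(k')}$ is
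contained in every small Chv\'atal closure, and hence equals $Q^I$.
This proves \eqref{eq:goal}.

For the lower bound, take the systems in the proof of
\cite[Theorem 5.5]{BRT}. They contain the bounds and have $0/\pm1$
normals, and their integer hulls have a primitive facet normal with an
entry of size $n^{(1/2-o(1))n}$. Even after the row $(2,1,\dots,1)$ is
added, the vectors of $\A^{(k)}$ have entries of size at most $2n^k$.
So the SCR is at least $n/2-o(n)$.
\end{proof}

\begin{problem}
Do the inequalities $0\le x_i\le1$ alone force SCR to be at most
$n/2+o(n)$?
\end{problem}

\section{Application to the stable set problem}\label{sec:stable}

Let $G=([n],E)$ be a simple graph without isolated vertices. The
polytope $\Frac(G)$ is defined by $x_i+x_j\le1$ $(\{i,j\}\in E)$ and
$\xx\ge\zero$. Its integer hull is the stable set polytope $\stab(G)$.
The normals of this system form the configuration
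$$\A_G:=\{\ee_i+\ee_j:\{i,j\}\in E\}\cup\{-\ee_i:i\in[n]\}.$$
We identify an edge with its vector, and write $\ee(H)$ for the
characteristic vector of the vertex set of a subgraph $H$. By
\cite[Proposition 4.1]{BRT}, $\ee(C)\in\A_G^{(1)}$ for every odd
circuit $C$. The vectors $+\ee_i$ are absent from $\A_G$, so
Theorem~\ref{thm:bounds} does not apply. We will use edges to round
upwards instead.

\begin{theorem}\label{thm:graphs}
Every graph $G$ on $n$ vertices satisfies
$$\scr(\Frac(G))\le\frac n2+O\Bigl(\frac{n\log\log n}{\log n}\Bigr),$$
and there are graphs on $n$ vertices with $\scr(\Frac(G))\ge n/2-o(n)$.
\end{theorem}

Call $G$ a \emph{facet graph} if $\stab(G)$ has a facet normal all of
whose entries are positive. An \emph{ear} of a circuit $C$ is a path
with distinct ends on $C$ that has no edge and no interior vertex on
$C$. In particular, a chord is an ear.

\begin{lemma}\label{lem:long}
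There is a constant $n_0$ such that every facet graph with at least
$n_0$ vertices is $2$-connected and has an odd circuit of length at
least $269$.
\end{lemma}

\begin{proof}
Let $\cc\cdot\xx\le\delta$ define a facet, with $\cc$ positive and
$n\ge3$. The graph $G$ is not bipartite, since otherwise
$\stab(G)=\Frac(G)$. Chv\'atal \cite{Chv} proved that if a graph is the
union of two graphs meeting in a clique, then the inequalities for the
two parts together describe its stable set polytope. Hence $G$ is
$2$-connected.

We claim that $G-S$ has at most $2^{|S|}$ components for every vertex
set $S$. Let $X_1,\dots,X_t$ be the components. For $Y\subseteq S$, let
$f_i(Y)$ be the largest $\cc$-weight of a stable subset of $X_i$ with
no neighbor in $Y$. Every stable set $I$ of weight $\delta$ satisfies
$\cc(I\cap X_i)=f_i(I\cap S)$. If $t>2^{|S|}$, there is a non-trivial
relation $\sum_i\mu_if_i=0$. Then the non-zero vector
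$\sum_i\mu_i\cc|_{X_i}$ is orthogonal to all vertices of the facet.
This is impossible, because $\delta>0$ and so these vertices span
$\RR^n$.

Suppose that every path in $G$ has at most $\ell$ vertices, and take a
depth-first search tree. The subtrees at the children of a vertex $v$
are distinct components of $G$ minus the path from the root to $v$. So
the tree has depth at most $\ell$ and each vertex has at most $2^\ell$
children, which bounds $n$ in terms of $\ell$. Thus large facet graphs
have long paths. By a theorem of Dirac \cite{Dir}, a $2$-connected
graph with a path of length $\ell$ has a circuit of length at least
$\sqrt\ell$. So for large $n$ there is a circuit $C$ of length at least
$538$.

If $C$ is odd we are done. Otherwise it suffices to find an ear whose
union with $C$ is not bipartite, since both circuits through that ear
are then odd and one of them contains half of $C$. Let $D$ be an odd
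circuit. If $D$ meets $C$ in at least two vertices, then it splits into
edges and ears of $C$, and one of these ears conflicts with the
$2$-coloring of $C$. If not, $2$-connectivity gives two disjoint paths
from $D$ to $C$, one of which is trivial when $D$ meets $C$. The two
arcs of $D$ complete them to ears of opposite parities with the same
ends.
\end{proof}

\begin{lemma}\label{lem:graphseed}
Let $G$ be $2$-connected with an odd circuit of length at least $269$.
If $G$ is not itself a circuit, then some set of vertices is $5$-full.
\end{lemma}

\begin{proof}
Let $C$ be a longest odd circuit. It has an ear $F$, with ends $u$ and
$v$ say. We first choose rows in $\A_G^{(1)}$ and columns $J$ that
satisfy the hypothesis of Lemma~\ref{lem:half}(2).

If $F$ has even length, take $\ee(C)$ and the edges of $F$ as rows, and
the vertices of $F$ as columns. This submatrix is the incidence matrix
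of an odd circuit. Its determinant is $\pm2$ and its column sums are
$2$.

If $F$ has odd length, then $u$ and $v$ are not consecutive on $C$,
because $G$ is simple and $C$ is longest. Let $y,y'$ be the neighbors
of $u$ on $C$. To the rows and columns above, add the edges $uy,uy'$
and the columns $y,y'$. Subtracting these two edges from $\ee(C)$
leaves $\ee_v-\ee_u$ on $J$. Adding the alternating sum of the edges of
$F$, which is $\ee_u+\ee_v$, turns this row into $2\ee_v$. The other
rows are the edges of a tree on $J$, so the determinant is $\pm2$. The
column sums are $4$ at $u$ and $2$ elsewhere in $J$.

In both cases the sum $\sss$ of the rows is $1$ on $C-J$. The graph
$C-J$ consists of at most two paths with at least $265$ vertices in
total, so it contains a path $\Pi$ on $132$ vertices. Given a matching
$M$ in $\Pi$, add its edges as rows and one end of each edge as a
column. The new rows vanish on $J$ and form an identity matrix on the
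new columns, where the column sums become $2$. So
Lemma~\ref{lem:half}(2) gives
$$\lfloor\sss/2\rfloor+\ee(M)\in\A_G^{(2)}.$$
In the even case, $\lfloor\sss/2\rfloor=\ee(J)$. In the odd case, the
perfect matching of $\Pi$ gives the vector $\ee(J)+\ee_u+\ee(\Pi)$. We
then repeat the last step, starting from this single row and the
column $u$, and obtain $\ee_u+\ee(M)\in\A_G^{(3)}$. In both cases there
is a $0/1$ vector $\ww$ vanishing on $\Pi$ such that
$$\ww+\ee(M)\in\A_G^{(3)}\quad\text{for every matching $M$ in $\Pi$.}$$

Split the vertices of $\Pi$ into three edges $\ff_1,\ff_2,\ff_3$ and
$42$ paths on three vertices. Let $R$ be the set of middle vertices of
these paths, and let $\gb_r,\gb'_r$ be the two edges of $\Pi$ at
$r\in R$. For a non-empty $T\subseteq R$, take the rows
$$\ww+\ff_i+\ff_{i+1}+\sum_{r\in T}\gb_r\quad(i\bmod3),
\qquad\qquad\gb'_r\quad(r\in T).$$
As columns take $T$ and one end of each $\ff_i$. The submatrix is block
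triangular with determinant $\pm2$. The sum of the rows is $4$ on $T$,
is $2$ on the ends of the $\ff_i$, and is at most $3$ elsewhere. So
$\A_G^{(4)}$ contains a vector that is $2$ on $T$ and $0$ or $1$
elsewhere. Halving it gives $\ee(T)\in\A_G^{(5)}$.
\end{proof}

\begin{lemma}\label{lem:graphspread}
If $G$ is $2$-connected and $R$ is $k$-full, then $R\cup\{u\}$ is
$(k+13)$-full for every vertex $u$.
\end{lemma}

\begin{proof}
Assume $u\notin R$, and let $T\subseteq R$ have four or five elements.
We must produce $\ee_u+\ee(T)$. By Menger's theorem there is a path
with distinct ends $p,p'\in R$ whose set $U$ of interior vertices
contains $u$ and avoids $R$. Let $v$ and $v'$ be the neighbors of $u$
on this path, with $v$ on the side of $p$. Choose distinct
$q,r\in R\setminus(T\cup\{p,p'\})$. By Lemma~\ref{lem:slow},
$$\zz_0:=\ee_p+2\ee_q+4\ee_r+8\ee(T)\in\A_G^{(k+10)}.$$

We apply Lemma~\ref{lem:half}(2) three times. First take $\zz_0$ and
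the edges of the path as rows, and $\{q,p\}\cup U$ as columns. The only
non-zero entry in column $q$ is $2$, and the edges have determinant
$\pm1$ on $\{p\}\cup U$. The column sums are even, and we obtain
$$\zz_1:=\ee_p+\ee_q+\ee(U)+2\ee_r+4\ee(T).$$
Next, the rows $\zz_1$ and $\ee_u+\ee_v$ with the columns $u$ and $r$
give
$$\zz_2:=\ee_u+\ee_v+\ee_r+2\ee(T).$$
Finally, the rows $\zz_2$ and $\ee_u+\ee_{v'}$, with the column $u$ and
one column from $T\setminus\{v,v'\}$, give $\ee_u+\ee(T)$.
\end{proof}

For the lower bound we need facets of $\stab(G)$ whose coefficients
are almost as large as Hadamard's inequality allows. The source of
large numbers is the theorem of Alon and Vu \cite{AV} that the largest
absolute value of an entry in the inverse of an invertible $d\times d$
matrix with entries $0$ and $1$ is $d^{(1/2+o(1))d}$. Ziegler
\cite{Zie} used it in the same way for general $0/1$ polytopes. To
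realize such a matrix in a graph at small cost, we let many copies of
it share their auxiliary vertices.

\begin{proposition}\label{prop:coeff}
There are graphs $G$ on $n$ vertices for which $\stab(G)$ has a
primitive facet normal with an entry at least $n^{(1/2-o(1))n}$.
\end{proposition}

\begin{proof}
Put $t:=\lfloor\log n\rfloor-1$ and $D:=\lfloor n/(t+1)\rfloor-1$.
Choose an invertible $0/1$ matrix $B$ of order $D-1$ and a column
$\zz=B^{-1}\ee_\ell$ of its inverse with
$\|\zz\|_\infty\ge D^{(1/2-o(1))D}$. The origin and the rows of
$(\ee_\ell\mid B)$ are $D$ affinely independent $0/1$ points orthogonal
to $(-1,\zz)$. Apply the reflection $x_j\mapsto1-x_j$ in every
coordinate where this normal is negative. We obtain sets
$S_1,\dots,S_D\subseteq[D]$, a real vector $\aaa\ge\zero$ with $a_1=1$,
and a number $\beta\ge1$ such that $\aaa(S_r)=\beta$ for all $r$. As
$\beta\ne0$, the vectors $\ee(S_r)$ are linearly independent. In
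particular each $j\in[D]$ lies in some $S_r$, and so
$\beta\ge\|\zz\|_\infty$.

The graph $G$ has $t$ \emph{blocks} $\{i\}\times[D]$ $(i\in[t])$ and two
cliques $\{s_1,\dots,s_D\}$ and $\{g_0,\dots,g_t\}$. Its other edges
are as follows.
\begin{itemize}
\item Vertices in different blocks are adjacent.
\item The vertex $s_r$ is adjacent to $(i,j)$ whenever $j\notin S_r$.
\item The vertex $g_0$ is adjacent to all block vertices. For $i\ge1$,
  the vertex $g_i$ is adjacent to all block vertices except those of
  block $i$ and, if $i<t$, the vertex $(i+1,1)$.
\end{itemize}
This uses $(t+1)(D+1)\le n$ vertices. Make any remaining vertices
adjacent to everything and give them weight zero.

Give $(i,j)$ the weight $\beta^{i-1}a_j$, and let $L$ be the sum of
these weights. Give $g_0$ and each $s_r$ the weight $L$, and give $g_i$
the weight $L-\beta^i$ for $i\ge1$. Call this weight vector $\cc$.

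A stable set that misses one of the two cliques, or contains $g_0$, has
weight at most $2L$. If a stable set contains $s_r$ and $g_i$ with
$i\ge1$, then its block vertices form a subset of $\{i\}\times S_r$ or
of $\{(i+1,1)\}$, and so they weigh at most $\beta^i$. Hence
$\cc\cdot\xx\le2L$ is valid for $\stab(G)$. Equality holds for the
stable sets
$$\{g_0,s_r\},\qquad\{g_i,s_r\}\cup(\{i\}\times S_r),\qquad
\{g_i,s_r,(i+1,1)\},$$
where $i\ge1$, and where the third family requires $i<t$ and
$1\in S_r$.

The vector $\cc$ is a non-negative combination of the primitive normals
of the facets that contain all these stable sets. One of these
normals, say $\cc'$, has $c'_{(1,1)}\ge1$. The first family shows that
$c'_{s_r}$ does not depend on $r$. The second then shows that
$\cc'(\{i\}\times S_r)$ does not depend on $r$. By linear independence,
$\cc'$ restricts to a multiple $\mu_i\aaa$ on block $i$. Comparing the
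second and third families gives $\mu_{i+1}=\beta\mu_i$. Therefore
\[
c'_{(t,1)}\ge\beta^{t-1}\ge D^{(1/2-o(1))D(t-1)}=n^{(1/2-o(1))n}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
As $\stab(G)$ is full-dimensional, the SCR is the first round by which
all its primitive facet normals have appeared. The lower bound follows
from Propositions~\ref{prop:coeff} and \ref{prop:basic}(3).

For the upper bound, let $\cc$ be a primitive facet normal other than
the $-\ee_i$. It is non-negative, and it is also a facet normal of
$\stab(H)$, where $H$ is the subgraph induced by its support. So $H$ is
a facet graph. By Observation~\ref{obs:faces} it suffices to produce
$\cc$ from $\A_H$.

There are finitely many graphs with fewer than $n_0$ vertices, and they
need only a bounded number of rounds. Otherwise Lemma~\ref{lem:long}
applies to $H$. If $H$ is an odd circuit, then
$\cc=\ee(H)\in\A_H^{(1)}$. If it is not, then $H$ has a $5$-full set by
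Lemma~\ref{lem:graphseed}. Any six vertices can be added to this set by
six applications of Lemma~\ref{lem:graphspread}, so the whole vertex
set of $H$ is $83$-full. By Proposition~\ref{prop:growth}, $\cc$
appears by round $83+\rho(n)$.
\end{proof}

Theorem~\ref{thm:graphs} gives $\scr(\Frac(G))\le n$ with at most
finitely many exceptions. Our constants are too large to decide
whether any exception exists.

\begin{thebibliography}{99}

\bibitem{AV} N.~Alon and V.~H.~Vu, \emph{Anti-Hadamard matrices, coin
weighing, threshold gates, and indecomposable hypergraphs},
J. Combin. Theory Ser. A \textbf{79} (1997), 133--160.

\bibitem{BRT} T.~Bogart, A.~Raymond and R.~Thomas, \emph{Small
Chv\'atal rank}, Math. Program. \textbf{124} (2010), 45--68. Statements
are numbered as in arXiv:0705.1027.

\bibitem{Chv} V.~Chv\'atal, \emph{On certain polytopes associated with
graphs}, J. Combin. Theory Ser. B \textbf{18} (1975), 138--154.

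\bibitem{DP} A.~Del Pia, \emph{A quadratic upper bound on the Chv\'atal
rank of polytopes in the $0/1$-cube}, preprint, 2026,
arXiv:2609.32210.

\bibitem{Dir} G.~A.~Dirac, \emph{Some theorems on abstract graphs},
Proc. London Math. Soc. (3) \textbf{2} (1952), 69--81.

\bibitem{ES} F.~Eisenbrand and A.~S.~Schulz, \emph{Bounds on the
Chv\'atal rank of polytopes in the $0/1$-cube}, Combinatorica
\textbf{23} (2003), 245--261.

\bibitem{LS} L.~Lov\'asz and A.~Schrijver, \emph{Cones of matrices and
set-functions and $0$--$1$ optimization}, SIAM J. Optim. \textbf{1}
(1991), 166--190.

\bibitem{Odl} A.~M.~Odlyzko, \emph{On subspaces spanned by random
selections of $\pm1$ vectors}, J. Combin. Theory Ser. A \textbf{47}
(1988), 124--133.

\bibitem{RS} T.~Rothvo{\ss} and L.~Sanit\`a, \emph{$0/1$ polytopes with
quadratic Chv\'atal rank}, Oper. Res. \textbf{65} (2017), 212--220.

\bibitem{Sch} A.~Schrijver, \emph{Theory of Linear and Integer
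Programming}, Wiley, Chichester, 1986.

\bibitem{Zie} G.~M.~Ziegler, \emph{Lectures on $0/1$-polytopes}, in:
Polytopes---Combinatorics and Computation, DMV Sem. 29, Birkh\"auser,
Basel, 2000, 1--41.

\end{thebibliography}

\end{document}
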